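# How Unfair Can a Weighted Signed Network Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fairness-Goodness Algorithm gives every rater in a weighted signed network a *fairness* score in $[0,1]$, and a low score is read as a sign of fraud. We ask how much of a network can have low fairness at once, and answer this exactly for the converged scores. For $t\le 1/3$, the users with fairness at most $t$ cast at most a $t$ share of all ratings, in every network. This is tight, and it fails for every $t$ strictly between $1/3$ and $1$; there we give the optimal bound in closed form. We also show that a single inequality describes the possible fairness histograms on $(0,1/3]$, and that the harmonic mean of fairness is always at least $1/2$. Both statements count each user once per rating cast. Finally, we show that $k$ ratings from new accounts change the goodness scores by a total of at most $9k/4$, weighted by original in-degree. The constant is optimal and exceeds the constant $2$ of plain averaging.**

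## I. Introduction

In a weighted signed network (WSN), users rate one another on a scale from $-1$ to $+1$. Traders on a Bitcoin exchange, for example, record how far they trust or distrust their partners. Kumar, Spezzano, Subrahmanian and Faloutsos [1] summarize such a network by two mutually recursive scores. The *goodness* of a vertex averages the ratings it receives, each discounted by the fairness of its author. The *fairness* of a vertex measures how close its ratings are to the goodness of their recipients.

Suppose that an operator flags every user whose fairness is at most $0.2$. How many of the ratings might this rule discard? Could scammers arrange for most of the network to be flagged? Low scores are rare in the data of [1], but the known theory says little about the possible scores beyond their range. The question is also not a local one. A user can earn fairness at one vertex and spend it at another, where she outvotes other users and lowers their fairness in turn.

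This paper shows that *very low fairness is rare in every network, when users are counted by the ratings they cast*. We prove four kinds of results.

**(i) The exact tail.** We find the supremum $T(t)$ of the share of ratings cast by users with fairness at most $t$ (Table I). We have $T(t)=t$ for $t\le1/3$. The operator above therefore never discards more than 20% of the ratings. Above $1/3$, a different kind of network becomes extremal.

**(ii) The possible histograms.** Shares $s_i$ of the ratings can come from users of fairness $x_i\le1/3$ only if $\sum_i s_i/x_i\le1$. For rational values this condition is also sufficient.

**(iii) The harmonic mean.** Taken over all ratings, the harmonic mean of the author's fairness is at least $1/2$. We determine all cases of equality.

**(iv) The cost of attacks.** If honest users never disagree in sign, pushing a group of them down to fairness $t\le1/3$ takes at least $(1-t)/t$ dishonest ratings for each of theirs. We also give the optimal linear bound on the total influence of fake accounts in arbitrary networks.

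TABLE I
SUPREMUM OF THE SHARE OF RATINGS CAST BY USERS WITH FAIRNESS AT MOST $t$ (ROUNDED).

| $t$ | 0.1 | 0.2 | 1/3 | 0.4 | 0.45 | 0.49 | 0.5 |
|---|---|---|---|---|---|---|---|
| $T(t)$ | 0.1 | 0.2 | 1/3 | 0.431 | 0.587 | 0.871 | 1 |

## II. Related Work

**Mutually Recursive Trust Scores.** Fairness and goodness [1] belong to a family that includes Bias and Deserve [2], its generalizations [3], and REV2 [4]. The theory in these papers concerns axioms, convergence, uniqueness and running time. *We instead ask which score distributions can occur.* We know of no earlier result on this question.

**Manipulation of Fairness and Goodness.** The closest work on these scores is by Lizurej, Michalak and Dziembowski [5], who axiomatize them and prove that optimal manipulation is NP-hard. They bound the indirect effect of one fake account (a *Sybil*), under conditions on the degrees and total absolute in-weight of every vertex. They also state a bound of $2/|in(v)|$ on the effect of one Sybil that rates $v$ directly; their direct attack uses the weight $-1$. *Our bound covers every network, any number of Sybils and arbitrary weights.* Example 3 shows that the constant $2$ does not extend to arbitrary weights.

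**Outvoted Voters.** Anscombe [6] observed that a majority of voters can lose on a majority of issues. Wagner [7] proved that if the winning sides contain on average at least a $1-\alpha\beta$ share of the voters, then at most a $\beta$ share lose on more than an $\alpha$ share of the issues. This is the nearest analogue of our tail bound. There, all voters have equal power and cast binary votes on every issue. Here the graph is arbitrary, the votes are real, and voting power depends on the outcome.

**Techniques.** Our main upper bounds use the classical duality method for moment problems [8]. Our part is to find multipliers that make it tight. The proof of Theorem 5 adapts the perturbation argument familiar from PageRank [9].

## III. Preliminaries

A WSN is a finite directed graph $G=(V,E,W)$ with weights $W:E\to[-1,1]$. We assume $E\neq\emptyset$ and call the edges *ratings*. We write $in(v)$ for the predecessors of $v$ and $out(u)$ for the successors of $u$. A *rater* is a vertex with a successor, and all sums over $u$ run over raters. The goodness of a rated vertex and the fairness of a rater are defined by

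$$g(v)=\frac1{|in(v)|}\sum_{u\in in(v)}f(u)\,W(u,v),\tag{1}$$

$$f(u)=1-\frac1{|out(u)|}\sum_{v\in out(u)}D(u,v),\qquad D(u,v)=\frac{|W(u,v)-g(v)|}{2}.\tag{2}$$

We use one result from earlier work [1, Theorems 1 and 2]. Equations (1) and (2) have exactly one solution with $f\in[0,1]$ and $g\in[-1,1]$. After $j$ rounds of the Fairness-Goodness Algorithm (FGA), every fairness score is within $2^{-j}$ of this solution. To identify the scores of a network, it is therefore enough to check the two equations.

If $|g(v)|=1$, then (1) forces $f(u)=1$ for all $u\in in(v)$. It follows that every rater has $f(u)>0$, because $f(u)=0$ would require $|g(v)|=1$ for all $v\in out(u)$.

Our main quantity is

$$S_G(t)=\frac1{|E|}\sum_{u:\,f(u)\le t}|out(u)|,$$

the share of ratings cast by users with fairness at most $t$.

## IV. The Distribution of Fairness

### A. Two Examples

*Example 1:* In $\mathrm{Star}(m,n)$, one vertex is rated $-1$ by $m$ users and $+1$ by $n$ users, and there are no other edges. Let $t=m/(m+n)$. The equations are solved by goodness $1-2t$, fairness $t$ for the negative raters, and fairness $1-t$ for the positive ones. So a $t$ share of the ratings can come from users of fairness $t$. □

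*Example 2:* Ten users each rate the same five vertices. On two of these they split evenly between $+1$ and $-1$. On the other three they all rate $-1$. Each of these three vertices is also rated $+1$ by its own 22 supporters, who rate nothing else. The split vertices have goodness $0$, the other three have goodness $1/3$, and the supporters have fairness $2/3$. The ten users have fairness $2/5$, yet they cast $50/116>0.43$ of the ratings. The ties keep their fairness down without requiring any opponents. □

### B. Main Results

We state the results here and prove them in Appendix A. Define

$$b(t)=2\left(\sqrt t+\sqrt{1+t}\right)^2 .$$

*Theorem 1 (**Tail Theorem**):* For $t>0$, the supremum of $S_G(t)$ over all WSNs is

$$T(t)=\begin{cases}t, & t\le 1/3,\\[4pt] \dfrac{1}{1+(1-2t)\,b(t)}, & 1/3<t<1/2,\\[10pt] 1, & t\ge1/2.\end{cases}$$

The supremum is the same over networks with weights $\pm1$. Moreover, $T(t)>t$ for $1/3<t<1$.

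Thus stars are extremal up to $1/3$, and networks like Example 2 take over between $1/3$ and $1/2$. In the first range we can control all thresholds at once.

*Theorem 2 (**Histogram Theorem**):* Every WSN satisfies

$$\sum_{u:\,f(u)\le1/3}\frac{|out(u)|}{f(u)}\le|E|,\tag{3}$$

and $1/3$ cannot be replaced by a larger cutoff. Conversely, let $x_1,\dots,x_r\in(0,1/3]$ be distinct rationals, and let $s_1,\dots,s_r$ be positive rationals with $\sum_i s_i/x_i\le1$. Then there is a WSN with weights $\pm1$ in which the raters of fairness $x_i$ cast exactly an $s_i$ share of the ratings, and all other raters have fairness at least $2/3$.

The next result covers the whole range of scores.

*Theorem 3 (**Harmonic Mean Theorem**):* Every WSN satisfies

$$\sum_u\frac{|out(u)|}{f(u)}\le2|E|.$$

Equality holds if and only if every edge has $W(u,v)=\pm1$ and $D(u,v)=1-f(u)>0$.

Every $\mathrm{Star}(m,n)$ with $m,n\ge1$ attains equality. By the power mean inequality, every rating-weighted power mean of fairness of order at least $-1$, including the ordinary mean, is at least $1/2$. No power mean of lower order has a positive lower bound: for $q>1$, the average of $f^{-q}$ in Example 1 is at least $t^{1-q}$, which is unbounded.

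### C. Interpretation and Scope

**Fairness as a p-value.** Draw a rating uniformly at random and let $F$ be the fairness of its author. Theorem 1 gives $\Pr(F\le t)\le t$ for $t\le1/3$, which is the defining property of a p-value at these levels. Theorem 3 says that $1/(2F)$ has mean at most $1$, so it is an e-value in the sense of [10]. These statements concern a random rating. They do not give the probability that a flagged user is honest.

**Early stopping.** If FGA is stopped after $j$ rounds, the bound in Theorem 1 holds with $T(t+2^{-j})$ in place of $T(t)$.

**Ratings must be counted, not users.** Let nine users rate each of $n$ vertices $+1$. Let each of these vertices also get a $-1$ from a user who rates nothing else. Then $n$ of the $n+9$ raters have fairness $1/10$.

**The normalization matters.** Suppose that (1) divided by $\sum_{u\in in(v)}f(u)$, as a weighted average would. On $\mathrm{Star}(m,1)$, the new equations would have a solution with goodness $1$ in which all $m$ negative raters have fairness $0$. No nontrivial tail bound would hold for all solutions.

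## V. The Cost of Attacks

A coalition may try to *frame* honest users by lowering their fairness. Its cost can be bounded independently of the size of the network.

*Theorem 4 (**Framing Theorem**):* Let $C\subseteq V$, and suppose that no vertex receives both a positive and a negative rating from users outside $C$. Then

$$\sum_{u\notin C:\,f(u)\le1/3}|out(u)|\,\frac{1-f(u)}{f(u)}\le\sum_{u\in C}|out(u)|.$$

Equality holds in $\mathrm{Star}(m,n)$ with $n\ge2m>0$, where $C$ is the set of positive raters. So ratings spent on building the coalition's own fairness cannot improve on the rate achieved by outvoting the victims directly.

The last theorem makes no assumption on the honest users.

*Theorem 5 (**Influence Theorem**):* Let $G'$ be obtained from a WSN $G$ by adding new users who cast $k$ ratings in total, with arbitrary targets and weights. Let $f',g'$ be the scores in $G'$, and let $in$ and $out$ refer to $G$. Then

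$$\sum_v|in(v)|\,|g'(v)-g(v)|\le\frac94k,\qquad \sum_u|out(u)|\,|f'(u)-f(u)|\le\frac98k,$$

where the sums run over the rated vertices and the raters of $G$. Neither constant can be lowered.

*Example 3:* In $\mathrm{Star}(0,n)$, let one Sybil rate the center $-1/2$. If the goodness of the center becomes $1-\delta$ with $0\le\delta\le 3/2$, the old raters have fairness $1-\delta/2$ and the Sybil has fairness $1/4+\delta/2$. Equation (1) is then solved by

$$\delta=\frac{9}{4n+6}.$$

This exceeds $2/n$ when $n\ge13$, whereas the rating $-1$ gives only $\delta=2/(n+1)$. The milder lie does more damage because its author keeps some fairness. □

If goodness were the plain average of the ratings received, the first sum in Theorem 5 would be at most $2k$. By this worst-case measure, *weighting by fairness makes the scores easier to move, by a factor of exactly $9/8$.*

## VI. Conclusion

We have determined how much of a WSN can be unfair when users are counted by the ratings they cast.

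- **Calibration:** Up to $1/3$, a fairness threshold is itself a bound on the share of ratings flagged. We also give the optimal bound for every larger threshold.
- **Attainable scores:** One inequality governs the histogram on $(0,1/3]$, and the harmonic mean of fairness is at least $1/2$.
- **Attacks:** We give the optimal constant for total Sybil influence, and a tight bound on the cost of pushing honest users who agree in sign down to fairness $1/3$ or less.

## Appendix A: Proofs

### Prices and loads

Assign a real *price* $p(v)$ to each rated vertex. Define the *load* of an edge by

$$L(u,v)=p(v)\big(g(v)-f(u)W(u,v)\big),$$

and let $L(u)$ be the average of $L(u,v)$ over $v\in out(u)$. By (1), the loads entering each vertex sum to zero. Hence, for any prices,

$$\sum_u|out(u)|\,L(u)=0.\tag{4}$$

We will choose prices under which unfair users carry a large positive load and no user has load below $-1$.

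Fix $\tau\in[1/3,1/2)$, and put $b=b(\tau)$ and $c=\sqrt\tau/(\sqrt\tau+\sqrt{1+\tau})$. Then $6\le b<8$ and $1/3\le c<1/2$, with $b=6$ at $\tau=1/3$. Since $bc^2=2\tau$ and $2bc=b-2$, we have for all $\gamma$

$$2(\gamma+\tau)-b\gamma(1-\gamma)=b(\gamma-c)^2.\tag{5}$$

Define

$$\lambda(\gamma)=\begin{cases}b\gamma/(\gamma+\tau),&0\le\gamma\le c,\\ 2/(1-\gamma),&c\le\gamma<1.\end{cases}$$

By (5), the two formulas agree at $c$, and

$$\frac{b\gamma}{\gamma+\tau}\le\lambda(\gamma)\le\frac2{1-\gamma}\qquad(0\le\gamma<1).\tag{6}$$

We also have

$$\lambda(\gamma)\le b\gamma/\tau\qquad(0\le\gamma\le1/2).\tag{7}$$

This is immediate for $\gamma\le c$. For $c\le\gamma\le1/2$, it follows from $\lambda(\gamma)\le4\le b\gamma/\tau$.

Let $\sigma(v)=1$ if $g(v)\ge0$, and $\sigma(v)=-1$ otherwise. The *$\tau$-prices* are $p(v)=\sigma(v)\lambda(|g(v)|)$ if $|g(v)|<1$, and $p(v)=0$ if $|g(v)|=1$.

A rater with $f(u)=1$ has $W(u,v)=g(v)$ on every edge, so all its loads are zero under any prices. For an edge $(u,v)$ of any other rater, write

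$$x=f(u)\in(0,1),\qquad\gamma=|g(v)|\in[0,1),\qquad w=\sigma(v)W(u,v).$$

Then $D(u,v)=|w-\gamma|/2$, and the $\tau$-prices give $L(u,v)=\lambda(\gamma)(\gamma-xw)$.

*Lemma 1:* Under the $\tau$-prices, every rater has $L(u)\ge-1$. This remains true if some of the prices are replaced by zero.

*Proof:* We may assume $x<1$. By (2), the average of $D(u,v)$ is $1-x$, so it suffices to prove $-L(u,v)\le D(u,v)/(1-x)$ on each edge. This is clear if the price is zero or $xw\le\gamma$. Otherwise $w>\gamma$. For $w\in[\gamma,1]$ we claim that

$$4(1-x)(xw-\gamma)\le(1-\gamma)(w-\gamma).$$

Both sides are affine in $w$. At $w=\gamma$, the left side is at most $0$ and the right side is $0$. At $w=1$, the right side exceeds the left by $(1+\gamma-2x)^2$. This proves the claim. With (6), we get

$$-L(u,v)\le\frac{2(xw-\gamma)}{1-\gamma}\le\frac{w-\gamma}{2(1-x)}=\frac{D(u,v)}{1-x}.\qquad∎$$

*Lemma 2:* Use the $\tau$-prices, and let $u$ have fairness $x\le\tau$. Put $\alpha=(3x-1)/(2x^2)$ and $\beta=(1+x)/(2x^2)$.

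(a) Every edge of $u$ has $L(u,v)\ge-(bx/\tau)\,w\gamma$. Consequently, $L(u)\ge(b/\tau)\,x(1-2x)$.

(b) If $\beta\ge b$, then $\alpha\le0$ and every edge of $u$ has $L(u,v)\ge\alpha-\beta w\gamma$. Consequently, $L(u)\ge(1-x)/x$.

*Proof:* In (b), $\beta\ge b\ge6$ implies $x\le1/3$, so $\alpha\le0$. Both edge inequalities are affine in $w$, so it suffices to check $w=\pm1$.

**Case $w=1$.** If $\gamma\ge x$, the load is nonnegative. If $\gamma<x$, then (7) gives $\lambda(\gamma)(x-\gamma)\le(bx/\tau)\gamma$. This proves the edge inequality in (a). The one in (b) follows because $bx/\tau\le b\le\beta$ and $\alpha\le0$.

**Case $w=-1$.** For (a), we use (6) and $x\le\tau$:

$$\lambda(\gamma)(\gamma+x)\ge b\gamma\,\frac{\gamma+x}{\gamma+\tau}\ge\frac{bx}{\tau}\gamma .$$

For (b), let $h(\gamma)=\lambda(\gamma)(\gamma+x)-\alpha-\beta\gamma$. On $[c,1)$, expanding gives

$$h(\gamma)=\frac{(1+x)(1-\gamma-2x)^2}{2x^2(1-\gamma)}\ge0.$$

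On $[0,c]$, we have

$$h(\gamma)=(b-\beta)\gamma-b(\tau-x)\frac{\gamma}{\gamma+\tau}-\alpha .$$

This is nonincreasing, so $h(\gamma)\ge h(c)\ge0$.

**Averaging.** We have $|w-\gamma|\le1-w\gamma$, because $(1-w\gamma)^2-(w-\gamma)^2=(1-w^2)(1-\gamma^2)$. Thus $-w\gamma\ge2D(u,v)-1$. By (2), the average of $-w\gamma$ over the edges of $u$ is at least $1-2x$. Both bounds on $L(u)$ follow, since $\alpha+\beta(1-2x)=(1-x)/x$. ∎

### Proof for Theorem 1: The exact tail

*Proof:* For $t\ge1/2$, the network $\mathrm{Star}(1,1)$ has $S_G(t)=1$. Assume from now on that $t<1/2$.

**Upper bound.** Suppose that under some $\tau$-prices, every rater with fairness at most $t$ has load at least $K\ge 0$. Then (4) and Lemma 1 give $K\,S_G(t)\le1-S_G(t)$, that is, $S_G(t)\le1/(1+K)$.

If $t\le1/3$, take $\tau=1/3$. Every $x\le t$ has $\beta\ge6=b$, so Lemma 2(b) allows $K=(1-t)/t$.

If $1/3<t<1/2$, take $\tau=t$. We show that $K=b(1-2t)$ is allowed. For $1/4\le x\le t$, this follows from Lemma 2(a), because $x(1-2x)$ decreases on $[1/4,1/2]$. For $x<1/4$, we have $\beta>10>b$, so Lemma 2(b) gives $L(u)>3>8/3>b(1-2t)$.

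**Lower bound.** If $t\le1/3$, use stars in which $m/(m+n)$ tends to $t$ from below.

Now let $1/3<t<1/2$. Choose rationals $s\in(1/3,t]$ and $\gamma\in[1/3,1)$, and put

$$\theta=\frac{1-2s}{\gamma}\in(0,1),\qquad\rho=\frac{2(\gamma+s)}{1-\gamma}.$$

Choose positive integers $d$ and $n$ such that $\theta d$, $\rho n$ and $n/2$ are integers. Let $n$ users each rate the same $d$ other vertices. On $(1-\theta)d$ of these, they split evenly between $+1$ and $-1$. On the other $\theta d$, they all rate $-1$. Each of the latter vertices is also rated $+1$ by its own $\rho n$ supporters, who rate nothing else.

Assign goodness $0$ to the split vertices and $\gamma$ to the others. Assign fairness $s$ to the $n$ users and $(1+\gamma)/2$ to the supporters. The equations for the split vertices and the supporters are immediate. The remaining two hold because

$$1-\theta\,\frac{1+\gamma}{2}-\frac{1-\theta}{2}=s,\qquad\frac{\rho(1+\gamma)/2-s}{\rho+1}=\gamma .$$

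Hence

$$S_G(t)\ge\frac1{1+\theta\rho}=\left(1+(1-2s)\frac{2(\gamma+s)}{\gamma(1-\gamma)}\right)^{-1}.$$

Let $s\to t$ and $\gamma\to c$, where $c$ is taken at $\tau=t$. By (5), the right side tends to $T(t)$. All the networks used have weights $\pm1$.

**Strict inequality.** For $1/3<t<1/2$, apply (5) with $\tau=t$ and $\gamma=1-2t<c$. This gives $b(t)(1-2t)<(1-t)/t$, so $T(t)>t$. For $1/2\le t<1$, we have $T(t)=1>t$. ∎

### Proof for Theorem 2: The possible histograms

*Proof:* Take $\tau=1/3$. Equation (4), Lemma 1 and Lemma 2(b) give

$$\sum_{u:\,f(u)\le1/3}|out(u)|\left(\frac1{f(u)}-1\right)\le\sum_{u:\,f(u)>1/3}|out(u)|,$$

which rearranges to (3).

For each $t\in(1/3,1/2)$, Theorem 1 provides a network with $S_G(t)>t$. In that network, the sum in (3) with cutoff $t$ is at least $S_G(t)|E|/t>|E|$. A still larger cutoff only adds terms.

For the converse, choose a positive integer $N$ such that all the numbers $Ns_i$ and $Ns_i/x_i$ are integers. Take the disjoint union of the networks $\mathrm{Star}(Ns_i,\ Ns_i/x_i-Ns_i)$ and of $N-\sum_iNs_i/x_i$ isolated edges of weight $+1$. There are $N$ edges in total. By Example 1, the $Ns_i$ negative raters in the $i$th star have fairness $x_i$. Every other rater has fairness $1$ or $1-x_i\ge2/3$. ∎

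### Proof for Theorem 3: The harmonic mean

*Proof:* Use the prices $p(v)=4g(v)/(1-g(v)^2)$ if $|g(v)|<1$, and $p(v)=0$ otherwise. By (4), it suffices to prove that every rater satisfies

$$L(u)\ge\frac1{f(u)}-2.\tag{8}$$

If $f(u)=1$, this holds strictly, since $L(u)=0$. Let $x=f(u)<1$, and define

$$\psi(z)=\frac{1-x}{z}+\frac{1+x}{1-z}-4\qquad(0<z<1).$$

This function is strictly convex. Its tangent line $\ell$ at $z=1-x$ has slope $(1+x)/x^2-1/(1-x)$, and

$$\ell(1-x)=\frac1x-2,\qquad\ell(0)=\frac1x-\frac1{x^2}<0.$$

Fix $g\in(-1,1)$, and regard

$$L=\frac{4g(g-xW)}{1-g^2},\qquad D=\frac{|W-g|}2$$

as functions of $W\in[-1,1]$. We claim that $L\ge\ell(D)$.

If $W=\pm1$, then $Wg=1-2D$ and $1-g^2=4D(1-D)$, so

$$L=\frac{(1-2D)(1-2D-x)}{D(1-D)}=\psi(D)\ge\ell(D).$$

If $W=g$, then $L=4g^2(1-x)/(1-g^2)\ge0>\ell(0)$. The difference $L-\ell(D)$ is affine in $W$ on $[-1,g]$ and on $[g,1]$, which proves the claim. Equality holds exactly when $W=\pm1$ and $D=1-x$.

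Averaging the claim over the edges of $u$ and using (2) gives (8). Equality in the theorem holds exactly when (8) is an equality for every rater, and this is the stated condition. ∎

### Proof for Theorem 4: The cost of framing

*Proof:* Start from the $\tau$-prices with $\tau=1/3$. Replace $p(v)$ by zero whenever some $u\in in(v)\setminus C$ has $W(u,v)g(v)>0$, and call such a vertex *free*. By Lemma 1, every rater in $C$ has load at least $-1$.

Consider an edge $(u,v)$ with $u\notin C$ and $f(u)<1$.

- If $v$ is not free, then $w\gamma\le0$. Either $\gamma=0$ or $w\le0$, and in both cases $L(u,v)\ge0$.
- If $v$ is free, then $L(u,v)=0$. Also $w\gamma\ge0$, since users outside $C$ do not disagree in sign.

So every rater outside $C$ has nonnegative load.

Now suppose also that $f(u)\le1/3$. The edge inequality $L(u,v)\ge\alpha-\beta w\gamma$ of Lemma 2(b) still holds. It is unchanged if $v$ is not free, and its right side is at most $0$ if $v$ is free. The averaging step of Lemma 2 then gives $L(u)\ge(1-f(u))/f(u)$. Substituting these bounds into (4) proves the theorem. ∎

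### Proof for Theorem 5: The influence of Sybils

*Proof:* Denote the goodness sum in the theorem by $A$ and the fairness sum by $B$. The old raters keep their ratings, so (2) gives

$$|out(u)|\,|f'(u)-f(u)|\le\frac12\sum_{v\in out(u)}|g'(v)-g(v)|.$$

Summing over $u$ yields $B\le A/2$.

Let $z$ be a new rater, and put $x=f'(z)$. For each of its ratings,

$$|xW(z,v)-g'(v)|\le x\,|W(z,v)-g'(v)|+(1-x).$$

By (2) in $G'$, the average of the right side over the ratings of $z$ is

$$(1-x)(1+2x)=\frac98-2\left(x-\frac14\right)^2\le\frac98.\tag{9}$$

Let $v$ be rated in $G$, and let $Z(v)$ be the set of its new raters. Subtracting equation (1) for $G$ from equation (1) for $G'$, after clearing denominators, gives

$$|in(v)|\big(g'(v)-g(v)\big)=\sum_{u\in in(v)}\big(f'(u)-f(u)\big)W(u,v)+\sum_{z\in Z(v)}\big(f'(z)W(z,v)-g'(v)\big).$$

Take absolute values, sum over $v$, and apply (9). This gives $A\le B+9k/8$. Together with $B\le A/2$, we obtain $A\le9k/4$ and $B\le9k/8$.

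In $k$ disjoint copies of Example 3, we have $A=9kn/(4n+6)$ and $B=A/2$. Letting $n\to\infty$ shows that both constants are optimal. ∎
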